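\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Asm}{Assumption}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\eps}{\varepsilon}

\title[WIM on general mixture models]{Classification of the scaling limits of the Wasserstein information matrix on general mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li and Zhao proved that the normalized Wasserstein information matrix of a one-dimensional Gaussian mixture with weights $p_i$ tends to $\operatorname{diag}(1/\sqrt{p_ip_{i+1}})$ as the variance vanishes. They proposed that this limit does not depend on the shape of the components. For all positive continuous component densities with monotone tails, we find every possible scaling limit and its exact domain of attraction. The limits form an explicit two-parameter family. A symmetric density gives the Li--Zhao metric if and only if it belongs to the Gumbel domain of attraction of extreme value theory. Regularly varying symmetric densities give nonlocal metrics, and the remaining symmetric densities give no limit. We also show that, in every dimension, all radial densities with a Gumbel tail give the same limit. The associated distances and gradient flows converge as well.
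\end{abstract}
\maketitle

\section{Introduction}

Optimal transport equips probability densities with a Riemannian metric \cite{Villani}. Its pullback to a statistical model is the Wasserstein information matrix (WIM) \cite{WIM}. If the model is a mixture of narrow bumps, the WIM is a metric on the simplex of mixing weights. Shrinking the bumps to points is therefore a way to derive a transport geometry on a finite set.

Li and Zhao \cite[Theorem 3]{LZ} carried this out for Gaussians of variance $\sigma^2$ on a one-dimensional lattice with gap $d$. They proved that the WIM $G$ satisfies
\begin{equation}\label{eq:LZ}
\lim_{\sigma\to0}\frac{G_{ij}(p;\sigma)}{K(\sigma)}=\frac{\delta_{ij}}{\sqrt{p_ip_{i+1}}}
\end{equation}
with $K(\sigma)=\sqrt{2\pi^3}\,\sigma^3d^{-1}e^{d^2/8\sigma^2}$. They sketched the same conclusion for Laplace components, proposed that the limit is universal, and left general mixtures open. This raises two questions. \emph{Exactly which component densities lead to \eqref{eq:LZ}? Which other metrics can appear?}

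We answer both for the location mixtures
\begin{equation}\label{eq:model}
\rho_p=\sum_{k=1}^Np_k\rho_k,\qquad \rho_k(x)=\frac1\sigma f\Big(\frac{x-kd}{\sigma}\Big),
\end{equation}
where the \emph{kernel} $f$ is any positive continuous density with monotone tails.

\begin{Thm}[Informal statement]
Let $f$ be even. Exactly one of the following holds.
\begin{enumerate}
\item $f$ is in the Gumbel domain of attraction. Then \eqref{eq:LZ} holds with
$K(\sigma)=\frac\pi2\sigma^2\int_0^{d/2\sigma}dx/f(x)$.
\item $f$ is regularly varying of index $-\alpha$. Then the scaling limit is a multiple of
\[
\delta_{ij}\int_i^{i+1}\frac{dx}{\sum_kp_k|x-k|^{-\alpha}}.
\]
\item No normalization produces a nonzero scaling limit.
\end{enumerate}
\end{Thm}

The full result, Theorem \ref{thm:main}, needs no symmetry. There the weighted geometric means $p_i^{1-\beta}p_{i+1}^\beta$, $0\le\beta\le1$, also appear. Thus \eqref{eq:LZ} holds on a large class, which we identify exactly. It fails for every Student kernel, and even for some kernels whose ratio to the Gaussian is uniformly close to $1$. Theorem \ref{thm:nd} proves universality for radial kernels with a Gumbel tail in all dimensions.

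The closest earlier work is \cite{LZ}. Our first step follows its reduction of the WIM to an integral over one gap. Weighted geometric means occur in \cite[Theorem 4]{LZ} for Gaussians with unequal variances. For two components, the integral defining the WIM was used by Chafa\"i and Malrieu \cite{CM} to study functional inequalities. Coupling distances between mixtures \cite{CGT,DEN} are a different construction. The Fisher--Rao geometry of separated Gaussian mixtures is treated in \cite{CP}. On finite sets, transport metrics based on the logarithmic mean were studied by Maas \cite{Maas}, and the geometric mean underlies the square-root approximation of \cite{LFW}.

Our tools come from regular variation and extreme value theory \cite{BGT,dH,Gnedenko,Resnick}. The main new argument is the converse, which recovers the tails of $f$ from the mere existence of a limit. Two classical ideas suggested it. One is the relation between divergences and Bayes risks \cite{LV}. The other is that homogeneous quasi-arithmetic means are power means \cite[Theorem 84]{HLP}; see \cite{PP} for scaling limits of means. In higher dimensions we match test functions with test flows, as in the study of metastability \cite{BEGK,MS}.

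Section \ref{sec:1d} contains the classification, and Section \ref{sec:nd} treats higher dimensions. Distances and gradient flows are considered in Section \ref{sec:flow}. Sections \ref{sec:ex} and \ref{sec:disc} give examples and open questions.

\section{Scaling limits of the Wasserstein metric in location mixture models}\label{sec:1d}

\subsection{Information matrices and mixture models}
Fix $N\ge2$ and $d>0$. Let $\Delta=\{p\in(0,\infty)^N:\sum p_k=1\}$ and $p_*=\min_kp_k$. In any dimension, the pullback Wasserstein metric of a mixture is the quadratic form
\begin{equation}\label{eq:Q}
Q_\sigma(p;v)=\inf\Big\{\int\frac{|J|^2}{\rho_p}\,dx:\ \sum_kv_k\rho_k+\nabla\cdot J=0\Big\},\qquad \sum_kv_k=0,
\end{equation}
where the constraint holds in the sense of distributions. Clearly
\begin{equation}\label{eq:mono}
p_k\ge\lambda p_k'\ \text{ for all }k\quad\Longrightarrow\quad Q_\sigma(p;v)\le\lambda^{-1}Q_\sigma(p';v).
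\end{equation}
A field of finite energy is integrable, by Cauchy--Schwarz. On the line this forces $J=-\sum v_kF_k$, where $F_k$ is the distribution function of $\rho_k$. In the coordinates $p_k=\theta_{k-1}-\theta_k$, with $\theta_0=1$ and $\theta_N=0$, the matrix of $Q_\sigma$ is therefore
\[
G_{ij}(p;\sigma)=\int_\R\frac{(F_i-F_{i+1})(F_j-F_{j+1})}{\rho_p}\,dx,\qquad 1\le i,j\le N-1 .
\]

\begin{Def}
The model \eqref{eq:model} has the \emph{scaling limit} $\widetilde G$ if, for some function $K(\sigma)>0$, we have $G(p;\sigma)/K(\sigma)\to\widetilde G(p)$ as $\sigma\to0$ for every $p\in\Delta$, where $\widetilde G$ is finite and not identically zero.
\end{Def}

\begin{Asm}\label{asm}
The probability density $f$ is continuous and positive on $\R$. For some $x_0\ge0$, both $f(x)$ and $f(-x)$ are nonincreasing on $[x_0,\infty)$.
\end{Asm}

For $x\ge0$ let $f_\pm(x)=\sup_{z\ge x}f(\pm z)$. These functions are continuous, nonincreasing and integrable. They equal $f(\pm x)$ for $x\ge x_0$ and are at most $Cf(\pm x)$ everywhere. Define
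\[
H_\pm(x)=\int_0^x\frac{dz}{f_\pm(z)},\qquad U_\pm=H_\pm^{-1},\qquad u_\pm=U_\pm'=f_\pm\circ U_\pm .
\]
The functions $u_\pm$ are nonincreasing, and
\begin{equation}\label{eq:u}
\int_0^\infty u_\pm=\infty,\qquad \int_0^\infty u_\pm^2=\int_0^\infty f_\pm<\infty .
\end{equation}
Throughout this section $t=d/\sigma$. We define $c=c(t)$ and $x_t$ by
\[
U_+(c)+U_-(c)=t,\qquad x_t=U_+(c).
\]

\subsection{Tails of the kernel}
A positive measurable function $g$ belongs to $\RV_\tau$ if $g(\lambda y)/g(y)\to\lambda^\tau$ as $y\to\infty$, for each $\lambda>0$. We use the following facts from \cite[\S\S1.4, 1.5, 1.7]{BGT}.
\begin{itemize}
\item[(R1)] The convergence is locally uniform in $\lambda$. Given $\eps>0$, the number $\lambda^{-\tau}g(\lambda y)/g(y)$ and its reciprocal are at most $2\max(\lambda^\eps,\lambda^{-\eps})$ once $y$ and $\lambda y$ are large.
\item[(R2)] If $g(\lambda y)/g(y)$ has a finite positive limit for all $\lambda$ in a set of positive measure, then $g\in\RV_\tau$ for some real $\tau$.
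\item[(R3)] Let $g\in\RV_\tau$ be locally bounded. If $\tau>-1$, then $\int_0^yg\sim yg(y)/(\tau+1)$. If $\tau<-1$, then $\int_y^\infty g\sim yg(y)/|\tau+1|$. Conversely, if $g$ is monotone, $\tau<-1$ and $\int_y^\infty g\in\RV_{\tau+1}$, then $g\in\RV_\tau$.
\item[(R4)] The inverse of a continuous, strictly increasing function in $\RV_\tau$, $\tau>0$, is in $\RV_{1/\tau}$. Indices multiply under composition when the inner function tends to infinity.
\end{itemize}

Let $g$ be positive, continuous, nonincreasing and integrable on $[0,\infty)$. Put $S(x)=\int_{\max(x,0)}^\infty g$. We call $g$ a \emph{Gumbel tail} if, for some function $a>0$,
\[
S(x+sa(x))/S(x)\to e^{-s}\quad(x\to\infty)\qquad\text{for all }s\in\R .
\]
Consider independent samples whose density has right tail $g$. By Gnedenko's theorem \cite{Gnedenko}, \cite[Chapter 1]{Resnick}, their affinely normalized maxima have a nondegenerate limit law in exactly two cases. Either $g$ is a Gumbel tail and the law is Gumbel, or $S$ is regularly varying of negative index and the law is Fr\'echet.

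The next lemma is a version of de Haan's theory \cite{dH}. We prove it in the form that we need.

\begin{Lem}\label{lem:gumbel}
Let $H(x)=\int_0^x1/g$, $U=H^{-1}$ and $u=g\circ U$. Then $g$ is a Gumbel tail if and only if $u\in\RV_{-1}$. In that case the following hold with $a=H(x)g(x)$, as $x\to\infty$.
\begin{enumerate}
\item[(i)] $H\sim S/g^2$, $a/x\to0$, and $g(x+sa)/g(x)\to e^{-s}$ locally uniformly in $s$.
\item[(ii)] For each $M>0$ there is $C$ such that, for large $x$,
\[
\frac{g(x+sa)}{g(x)}\le\frac C{(1+s)^M}\quad(s\ge0),\qquad
\frac{g(x)}{g(x-sa)}\le\frac C{(1+s)^M}\quad(0\le sa\le\tfrac34x).
\]
In particular $g(\lambda x)/g(x)\to0$ for every $\lambda>1$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $g$ be a Gumbel tail with auxiliary function $a$. Since $S$ is convex on $[0,\infty)$, the defining limit may be differentiated in $s$. This gives $g(x+sa(x))/g(x)\to e^{-s}$ locally uniformly. The function $Z(z)=S^{-1}(1/z)$ satisfies $Z(\lambda z)=Z(z)+(\log\lambda+o(1))a(Z(z))$, so $g\circ Z\in\RV_{-1}$. Hence $(H\circ Z)'=(z\,g(Z))^{-2}\in\RV_0$ and $H\circ Z\in\RV_1$. By (R4), $u=(g\circ Z)\circ(H\circ Z)^{-1}\in\RV_{-1}$.

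Conversely, let $u\in\RV_{-1}$, $x=U(y)$ and $a=yu(y)$. By (R1) and (R3),
\[
\frac{U(\lambda y)-U(y)}a=\int_1^\lambda\frac{u(zy)}{u(y)}\,dz\to\log\lambda,\qquad S(U(y))=\int_y^\infty u^2\sim yu(y)^2 .
\]
Thus $S\circ U$ and $g\circ U$ both lie in $\RV_{-1}$. The Gumbel property and (i) follow; to get $a/x\to0$, take $\lambda$ small.

For (ii), write $x\pm sa=U(\lambda^{\pm1}y)$ with $\lambda\ge1$. For $0<\eps<1$, the bounds in (R1) give $1+s\le2\lambda^\eps/\eps$. They also bound the corresponding ratio in (ii) by $2\lambda^{\eps-1}$. Choose $\eps$ with $(1-\eps)/\eps\ge M$.
\end{proof}

\subsection{The scaling limits of the Wasserstein metric}
The limits are indexed by a tail exponent $\alpha\in[1,\infty]$ and a skewness $\beta\in[0,1]$. For $\alpha<\infty$, let $\psi_{\alpha,\beta}(x)$ equal $(1-\beta)x^{-\alpha}$ for $x>0$ and $\beta|x|^{-\alpha}$ for $x<0$. Set
\begin{equation}\label{eq:limits}
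G^{\alpha,\beta}_{ij}(p)=\delta_{ij}\int_i^{i+1}\frac{dx}{\sum_kp_k\psi_{\alpha,\beta}(x-k)},\qquad
G^{\infty,\beta}_{ij}(p)=\frac{\delta_{ij}}{p_i^{1-\beta}p_{i+1}^{\beta}} .
\end{equation}
For $N\ge3$ let $\mathcal T_N=[1,\infty]\times[0,1]$. For $N=2$ we delete the pairs with $\alpha<\infty$ and $\beta\in\{0,1\}$, because $G^{\alpha,\beta}$ is then a multiple of $G^{\infty,\beta}$.

\begin{Def}[Type of a kernel]
The kernel $f$ has \emph{type} $(\alpha,\beta)\in\mathcal T_N$ in the following cases. All limits are at infinity.
\begin{enumerate}
\item[(a)] For $\alpha<\infty$: $f_++f_-\in\RV_{-\alpha}$ and $f_-/(f_++f_-)\to\beta$.
\item[(b)] For $\alpha=\infty$ and $0<\beta<1$: both $f_\pm$ are Gumbel tails and $u_-/(u_++u_-)\to\beta$.
\item[(c)] For $(\alpha,\beta)=(\infty,0)$: the right tail dominates, in the sense that
\begin{equation}\label{eq:dom}
u_-(y)/u_+(\lambda y)\to0\quad\text{for every }\lambda>0,
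\end{equation}
and, if $N\ge3$, also
\begin{equation}\label{eq:far}
\frac1{c(t)}\int_0^{x_t}\frac{f_+(x+t)}{f_+(x)^2}\,dx\to0 .
\end{equation}
\item[(d)] For $(\alpha,\beta)=(\infty,1)$: the reflected kernel $f(-x)$ has type $(\infty,0)$.
\end{enumerate}
\end{Def}

\begin{Thm}\label{thm:main}
Under Assumption \ref{asm}, the model \eqref{eq:model} has a scaling limit if and only if $f$ has a type in $\mathcal T_N$. The limit is a multiple of $G^{\alpha,\beta}$ if and only if that type is $(\alpha,\beta)$. In this case $G/K\to G^{\alpha,\beta}$ locally uniformly on $\Delta$, where
\[
K(\sigma)=\frac{\sigma d}{f(d/\sigma)+f(-d/\sigma)}\quad(\alpha<\infty),\qquad
K(\sigma)=C_\beta\,\sigma^2c(d/\sigma)\quad(\alpha=\infty).
\]
Here $C_\beta=\pi\beta^{1-\beta}(1-\beta)^\beta/\sin\pi\beta$ for $0<\beta<1$, and $C_0=C_1=1$. A kernel has at most one type, and every type occurs.
\end{Thm}

\begin{Cor}\label{cor}
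Suppose in addition that $f$ is even. Then \eqref{eq:LZ} holds for some $K$ if and only if $f_+$ is a Gumbel tail, and one may take $K(\sigma)=\frac\pi2\sigma^2H_+(d/2\sigma)$. A scaling limit exists if and only if $f_+$ is a Gumbel tail or is regularly varying. If $f$ has a finite absolute moment of some positive order, this happens exactly when $f$ is in the domain of attraction of an extreme value law.
\end{Cor}

\begin{Rem}\label{rem:far}
If $f_+(2x)/f_+(x)\to0$, then $\sup_{0\le x\le t}f_+(x+t)/f_+(x)\to0$. Indeed, the ratio is at most $f_+(t)/f_+(A)$ for $x\le A$, and at most $f_+(2x)/f_+(x)$ for $A\le x\le t$. Since $\int_0^{x_t}1/f_+=c$, condition \eqref{eq:far} is automatic for such tails, and in particular for Gumbel tails.
\end{Rem}

The proof has three parts. We reduce the WIM to integrals over single gaps, evaluate these integrals for each type, and show that their convergence forces $f$ to have a type. The integrals are
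\[
I_i(p,t)=\int_0^t\frac{dx}{w_i(x)},\qquad
w_i(x)=\sum_{k\le i}p_kf_+\big(x+(i-k)t\big)+\sum_{k>i}p_kf_-\big((k-i)t-x\big).
\]
We also use two integrals involving only two components. For $\xi,\eta>0$, they are
\[
R_t(\xi,\eta)=\int_0^t\frac{dx}{\xi f_+(x)+\eta f_-(t-x)},\qquad
L_t(\xi,\eta)=\int_0^t\min\Big\{\frac\xi{f_+(x)},\frac\eta{f_-(t-x)}\Big\}dx .
\]

\begin{Prop}[Reduction]\label{prop:red}
For each $p\in\Delta$ we have $c\le I_i\le2c/p_*$ and $\sigma^{-2}G_{ij}=\delta_{ij}I_i+o(c)$.
\end{Prop}

\begin{Prop}[Evaluation]\label{prop:suff}
If $f$ has type $(\alpha,\beta)$, then $\sigma^2I_i/K\to G^{\alpha,\beta}_{ii}$ on $\Delta$, with $K$ as in Theorem \ref{thm:main}.
\end{Prop}

\begin{Prop}[Converse]\label{prop:nec}
If a scaling limit $\widetilde G$ exists, then $f$ has a type in $\mathcal T_N$ that can be computed from $\widetilde G$ alone.
\end{Prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
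The propositions give the existence criterion and the pointwise limits. By \eqref{eq:mono}, the functions $\log Q_\sigma(\cdot;v)$, $v\neq0$, are locally equicontinuous. Hence the convergence is locally uniform.

Next we show that the type is unique. By definition, two different types with $\alpha<\infty$ exclude each other. So do two with $\alpha=\infty$, since for these $\beta=\lim u_-/(u_++u_-)$. A kernel with one type of each kind would make some $G^{\alpha,\beta}$ with $\alpha<\infty$ proportional to some $G^{\infty,\beta'}$. By homogeneity, this would hold on all of $(0,\infty)^N$. For $N\ge3$ it is impossible, because some $G^{\alpha,\beta}_{ii}$ depends on a weight other than $p_i$ and $p_{i+1}$. For $N=2$ we have $0<\beta<1$, so $G^{\alpha,\beta}$ is bounded on $\Delta$, whereas $G^{\infty,\beta'}$ is not.

Every type occurs. For $\alpha<\infty$, take the right and left tails to be
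\[
(1-\beta)x^{-\alpha}(\log x)^{-2}+e^{-x}\quad\text{and}\quad\beta x^{-\alpha}(\log x)^{-2}+e^{-x}.
\]
For type $(\infty,\beta)$ with $0<\beta<1$, take $e^{-x/(1-\beta)}$ and $e^{-x/\beta}$. Then $yu_+(y)\to1-\beta$ and $yu_-(y)\to\beta$. For type $(\infty,0)$, take $e^{-x}$ and $e^{-x^2}$. Then $yu_+(y)\to1$, $yu_-(y)\to0$, and Remark \ref{rem:far} applies. Reflection gives type $(\infty,1)$.

Finally, suppose that the limit for $f$ is a multiple of $G^{\alpha,\beta}$, and absorb the multiple into $K$. By Proposition \ref{prop:nec}, $f$ shares a type with the above example of type $(\alpha,\beta)$. By uniqueness, that type is $(\alpha,\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For an even kernel only $\beta=1/2$ is possible, and $c(t)=H_+(t/2)$. A finite moment of positive order excludes $\alpha=1$. The last assertion now follows from (R3) and Gnedenko's theorem.
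\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
In the integrand of $L_t$, the first function is nondecreasing and the second is nonincreasing. Hence
\begin{equation}\label{eq:L}
L_t(\xi,\eta)=\min_{0\le x\le t}\{\xi H_+(x)+\eta H_-(t-x)\},\qquad \min(\xi,\eta)\,c\le L_t(\xi,\eta)\le(\xi+\eta)c .
\end{equation}
Monotonicity also gives
\[
p_*\max\{f_+(x),f_-(t-x)\}\le w_i(x)\le\max\{f_+(x),f_-(t-x)\}.
\]
So $L_t(1,1)\le I_i\le L_t(1,1)/p_*$, which proves the first claim. Since $f_\pm$ is monotone and integrable, $xf_\pm(x)\to0$, and thus $H_\pm(x)/x^2\to\infty$. As $c\ge\min_\pm H_\pm(t/2)$, we get $t^2=o(c)$.

After a change of scale,
\[
\sigma^{-2}G_{ij}=\int_\R\frac{D_iD_j}{w},\qquad D_i(x)=\int_{x-(i+1)t}^{x-it}f,\qquad w(x)=\sum_kp_kf(x-kt).
\]
Here $0\le D_i\le1$ and $\int D_i=t$. For $x\ge(i+1)t$ we have $D_i(x)\le tf_+(x-(i+1)t)\le Ctw(x)/p_*$. The bound $D_i\le Ctw/p_*$ holds in the same way for $x\le it$. Thus the complement of $(it,(i+1)t)\cap(jt,(j+1)t)$ contributes $O(t^2)=o(c)$. This settles the case $i\ne j$.

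For $i=j$, fix $A\ge x_0$. If $A\le x\le t-A$, then $w(it+x)=w_i(x)$ and $D_i(it+x)\ge\int_{-A}^Af$. On the two remaining parts of the gap, $1/w$ and $1/w_i$ are bounded independently of $t$. Therefore
\[
|\sigma^{-2}G_{ii}-I_i|\le 2I_i\int_{|x|>A}f+O_A(1)+O(t^2).
\]
Divide by $c$, and let first $t$ and then $A$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
\emph{Finite $\alpha$.} Put $\bar f=f_++f_-$. For $0<z<1$, the ratio $w_i(tz)/\bar f(t)$ is at least $p_*$ and tends to $\sum_kp_k\psi_{\alpha,\beta}(i+z-k)$. Bounded convergence gives $\bar f(t)I_i/t\to G_{ii}^{\alpha,\beta}$.

\emph{Type $(\infty,\beta)$ with $0<\beta<1$.} Lemma \ref{lem:gumbel} and Remark \ref{rem:far}, applied to both tails, give $I_i\sim R_t(p_i,p_{i+1})$. Also $u_\pm\in\RV_{-1}$ and $u_-/u_+\to\kappa:=\beta/(1-\beta)$. On $(0,x_t]$ substitute $x=U_+(cz)$ with $0<z\le1$, and define $b=b_t(z)\ge1$ by $t-x=U_-(cb)$. Then
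\[
\int_z^1u_+(cs)\,ds=\int_1^bu_-(cs)\,ds .
\]
After division by $u_+(c)$, the left side tends to $-\log z$. The right side increases with $b$ and, for fixed $b$, tends to $\kappa\log b$. So $b_t(z)\to z^{-1/\kappa}$, and $u_-(cb)/u_+(cz)\to\kappa z^{1/\beta}$ by (R1). By bounded convergence, the contribution of $[0,x_t]$ to $R_t(\xi,\eta)/c$ is
\[
\int_0^1\frac{dz}{\xi+\eta\,u_-(cb)/u_+(cz)}\longrightarrow\int_0^1\frac{dz}{\xi+\eta\kappa z^{1/\beta}} .
\]
By symmetry, the contribution of $[x_t,t]$ tends to $\int_0^1(\eta+\xi\kappa^{-1}b^{1+\kappa})^{-1}db$. Substituting $b=z^{-1/\kappa}$ and adding, we obtain
\[
\frac{R_t(\xi,\eta)}c\longrightarrow\int_0^\infty\frac{dz}{\xi+\eta\kappa z^{1/\beta}}=\frac{C_\beta}{\xi^{1-\beta}\eta^\beta}.
\]

\emph{Type $(\infty,0)$.} We first show that \eqref{eq:dom} alone implies
\begin{equation}\label{eq:one}
\frac{I_i}c=\frac1c\int_0^{x_t}\frac{dx}{\sum_{k\le i}p_kf_+(x+(i-k)t)}+o(1).
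\end{equation}
On $[0,x_t]$ we have $f_-(t-x)/f_+(x)\le u_-(c)/u_+(c)\to0$. So the terms of $w_i$ with $k>i$ can be dropped there. Next fix $0<\eps<1$ and let $x'=t-U_-(\eps c)$. For large $t$,
\[
0\le x'-x_t\le c\,u_-(\eps c)\le\eps c\,u_+(2c)\le U_+((1+\eps)c)-x_t .
\]
Hence $p_*\int_{x_t}^t1/w_i\le H_+(x')-c+H_-(t-x')\le2\eps c$. This proves \eqref{eq:one}.

Give $[0,x_t]$ the probability density $1/(cf_+(x))$, and let $\omega_t$ be the law of $f_+(x+t)/f_+(x)\in(0,1]$. Condition \eqref{eq:far} says exactly that $\omega_t\to\delta_0$ weakly. The main term of \eqref{eq:one} equals $1/p_1$ when $i=1$. For every $i$ it lies between $\int(p_i+s)^{-1}\omega_t(ds)$ and $1/p_i$. Thus $I_i/c\to1/p_i$. Reflection gives the result for type $(\infty,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Let $G/K\to\widetilde G$ and put $\hat K=K/\sigma^2$. Since $\widetilde G$ is finite and not identically zero, Proposition \ref{prop:red} shows that $c/\hat K$ stays between two positive constants for large $t$. It also shows that $I_i/\hat K\to\widetilde G_{ii}$.

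\emph{Step 1: $R_t/\hat K$ and $L_t/\hat K$ converge.} Let $\xi+\eta=1$. If $N=2$, then $R_t=I_1$. If $N\ge3$, take $p_1=(1-\eps)\xi$ and $p_2=(1-\eps)\eta$, and divide the mass $\eps$ equally among the other weights. Monotonicity gives
\[
(1-\eps)I_1(p,t)\le R_t(\xi,\eta)\le(1+\eps/\eta)I_1(p,t).
\]
Let $t\to\infty$ and then $\eps\to0$. It follows that $R_t(\xi,\eta)/\hat K$ has a limit, which is determined by $\widetilde G$. By homogeneity this holds for all $\xi,\eta>0$.

Let $m_t$ be the image of the measure $dx/[\hat K(f_+(x)+f_-(t-x))]$ on $[0,t]$ under the map $x\mapsto f_+(x)/(f_+(x)+f_-(t-x))\in[0,1]$. Then
\[
\frac{R_t(1-z,1)}{\hat K}=\int\frac{m_t(ds)}{1-zs}\quad(|z|<1),\qquad
\frac{L_t(\xi,\eta)}{\hat K}=\int\frac{m_t(ds)}{\max\{s/\xi,(1-s)/\eta\}} .
\]
By the first identity, the masses of $m_t$ are bounded and all weak limit points have the same moments. So $m_t$ converges weakly. By the second identity, $\ell_t(\xi):=L_t(\xi,1-\xi)/\hat K$ converges for $0<\xi<1$. The functions $\ell_t$ are positive and concave, so the convergence is locally uniform.

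\emph{Step 2: a ratio of the two tails converges.} For $\lambda>0$, let $y=y(\lambda,t)$ solve
\begin{equation}\label{eq:y}
U_+(\lambda y)+U_-(y)=t .
\end{equation}
Taking $x=U_+(\lambda y)$ in \eqref{eq:L} gives $L_t(\xi,\eta)\le(\lambda\xi+\eta)y$. The function minimized in \eqref{eq:L} is convex, so equality holds when $\xi/\eta=u_+(\lambda y)/u_-(y)$. Consequently
\[
\Gamma_t(\lambda):=\frac{\hat K}{y(\lambda,t)}=\min_{0<\xi<1}\frac{\lambda\xi+1-\xi}{\ell_t(\xi)} ,
\]
and $\Gamma_t$ is concave in $\lambda$.

Concavity of $\ell_t$ gives $\ell_t((1-2\eps)\xi+\eps)\ge(1-2\eps)\ell_t(\xi)$. So restricting the minimum to $[\eps,1-\eps]$ changes it by a factor $1+O_\lambda(\eps)$, uniformly in $t$. By Step 1 and the bounds in \eqref{eq:L}, $\Gamma_t$ converges pointwise to a finite, positive, concave function $\Gamma$. Therefore $\Gamma_t'\to\Gamma'$ on the set $\Lambda$ where $\Gamma$ is differentiable. The complement of $\Lambda$ in $(0,\infty)$ is countable.

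Differentiating \eqref{eq:y} in $\lambda$, we find
\[
\frac{\Gamma_t'(\lambda)}{\Gamma_t(\lambda)}=\frac1{\lambda+u_-(y)/u_+(\lambda y)} .
\]
For fixed $\lambda$, the map $t\mapsto y(\lambda,t)$ is an increasing bijection of $(0,\infty)$. Hence
\[
\varrho(\lambda):=\lim_{y\to\infty}\frac{u_-(y)}{u_+(\lambda y)}\in[0,\infty]
\]
exists for each $\lambda\in\Lambda$. The function $\varrho$ is nondecreasing and is determined by $\widetilde G$.

We claim that $\varrho\equiv0$, or $\varrho\equiv\infty$, or $\varrho$ is finite and positive at two points. Otherwise there are $\lambda_1<\lambda_2\le2\lambda_1$ in $\Lambda$ with $\varrho(\lambda_1)=0$ and $\varrho(\lambda_2)=\infty$. Then $u_+(\lambda_2y)/u_+(\lambda_1y)\to0$, and so $u_+(2y)/u_+(y)\to0$. This makes $u_+$ integrable, contrary to \eqref{eq:u}.

\emph{Step 3: balanced tails.} Suppose that $0<\varrho(\lambda_1)\le\varrho(\lambda_2)<\infty$ with $\lambda_1<\lambda_2$. Then $u_+(\lambda y)/u_+(\lambda_1y)$ has a finite positive limit for all $\lambda\in\Lambda\cap[\lambda_1,\lambda_2]$. By (R2), $u_+\in\RV_{\tau-1}$ for some $\tau$. It follows that $u_-\sim\kappa u_+$ for some $0<\kappa<\infty$. The formula $\varrho(\lambda)=\kappa\lambda^{1-\tau}$ determines $\kappa$ and $\tau$, and \eqref{eq:u} forces $0\le\tau\le1/2$.

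If $\tau=0$, Lemma \ref{lem:gumbel} shows that $f$ has type $(\infty,\kappa/(1+\kappa))$. If $\tau>0$, then (R3) gives $U_\pm(y)\sim yu_\pm(y)/\tau$. By (R4) and (R1),
\[
H_\pm\in\RV_{1/\tau},\qquad H_-\sim\kappa^{-1/\tau}H_+,\qquad f_\pm(x)=u_\pm(H_\pm(x))\sim\tau x/H_\pm(x).
\]
So $f$ has type $\big(1/\tau-1,\ \kappa^{1/\tau}/(1+\kappa^{1/\tau})\big)$.

\emph{Step 4: one dominant tail.} If $\varrho\equiv0$, then \eqref{eq:dom} holds by monotonicity. If $\varrho\equiv\infty$, it holds for the reflected kernel. We may therefore assume \eqref{eq:dom}. For $N=2$ the proof is now complete, so let $N\ge3$. By \eqref{eq:one},
\[
\frac{I_1}c\to\frac1{p_1},\qquad
\int\frac{\omega_t(ds)}{p_2+p_1s}=\frac{I_2}{c}+o(1)\to\frac{\widetilde G_{22}(p)}{p_1\widetilde G_{11}(p)} .
\]
The moment argument of Step 1 shows that $\omega_t$ converges weakly to a probability measure $\omega$ on $[0,1]$, which is determined by $\widetilde G$. If $\omega=\delta_0$, then $f$ has type $(\infty,0)$.

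Suppose that $\omega\ne\delta_0$, and put $h=1/f_+$. By \eqref{eq:dom} and \eqref{eq:u}, $U_-=o(U_+)$, so $x_t/t\to1$. Moreover, for each $A>1$ and all large $x$,
\[
x/f_-(x)\ge H_-(x)\ge H_+(Ax)\ge(A-1)x/f_+(x).
\]
Hence $f_-/f_+\to0$. It remains to prove that $h\in\RV_\alpha$ for an $\alpha$ determined by $\omega$. Integrability of $f_+$ then forces $\alpha\ge1$, and $f$ has type $(\alpha,0)$.

\emph{Step 5: regular variation of $h$.} Choose $\delta\in(0,1)$ such that $\omega_t((\delta,1])>\delta$ for all large $t$. The density $h/c$ is nondecreasing on $[0,x_t]$, so it gives $[0,\delta x_t]$ mass at most $\delta$. Thus some $x\in(\delta x_t,x_t]$ satisfies $h(x+t)\le h(x)/\delta$. It follows that
\[
h((1+\delta/2)t)\le h(t)/\delta\qquad\text{for all large }t .
\]
By Helly's theorem, every sequence tending to infinity has a subsequence $t_n$ along which $h(t_ns)/h(t_n)\to\gamma(s)$ for all $s>0$. The function $\gamma$ is finite, positive and nondecreasing, and $\gamma(1)=1$.

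Let $W(s)=\int_0^s\gamma$. For continuous $\chi$ on $[0,1]$, bounded convergence in $\int\chi\,d\omega_{st_n}$ yields
\begin{equation}\label{eq:law}
\int_0^s\chi\Big(\frac{\gamma(z)}{\gamma(z+s)}\Big)\gamma(z)\,dz=W(s)\int\chi\,d\omega\qquad(s>0).
\end{equation}
This is an equality of measures, so it holds for every nonnegative Borel function $\chi$. The choice $\chi(v)=1/v$ gives
\[
W(2s)=2^{\alpha+1}W(s),\qquad\text{where}\quad 2^{\alpha+1}:=1+\int v^{-1}\omega(dv)\in[2,\infty).
\]
So $\gamma(2s)=2^\alpha\gamma(s)$ outside a countable set. We claim that $\gamma(s)=s^\alpha$. This is clear if $\alpha=0$.

If $\alpha>0$, then $\gamma(0+)=0$ and $\gamma(\infty)=\infty$. Hence $W^*(v)=\int_0^\infty(v-\gamma(z))_+dz$ is an increasing bijection of $(0,\infty)$. For $\lambda>0$ and an integer $j\ge0$, take $\chi(v)=(2^{-\alpha j}\lambda/v-1)_+$ in \eqref{eq:law} and multiply by $2^{(\alpha+1)j}$. The left side becomes
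\[
\int_0^{2^js}\big(\lambda\gamma(s+2^{-j}z)-\gamma(z)\big)_+dz .
\]
Its integrand is dominated by the integrable function $(\lambda\gamma(2s)-\gamma(z))_+$. Letting $j\to\infty$, we get
\[
W^*(\lambda\gamma(s+))=W(s)\,\phi(\lambda),
\]
where $\phi(\lambda)>0$ does not depend on $s$. The case $\lambda=1$ shows that $\gamma$ is a continuous increasing bijection of $(0,\infty)$. Therefore $W^*(\lambda v)/W^*(v)=\phi(\lambda)/\phi(1)$ for all $\lambda,v>0$. By Cauchy's functional equation, $W^*$ is a multiple of a power. So is $(W^*)'=\gamma^{-1}$, and hence so is $\gamma$. The relations $\gamma(1)=1$ and $\gamma(2s)=2^\alpha\gamma(s)$ now prove the claim.

All subsequential limits agree, so $h\in\RV_\alpha$.
\end{proof}

\section{Generalization to higher-dimensional sample spaces}\label{sec:nd}

Let $n\ge2$, and let $\mu_1,\dots,\mu_N\in\R^n$ have mutual distances at least $d$. Let $E$ be the set of pairs at distance exactly $d$, and assume that this graph is connected. Connected pieces of the cubic, triangular and hexagonal lattices are examples. The components are $\rho_k(x)=\sigma^{-n}\varphi(|x-\mu_k|/\sigma)$, where $\varphi$ is positive, continuous and nonincreasing, and $\int_{\R^n}\varphi(|x|)\,dx=1$. Define
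\begin{equation}\label{eq:graph}
\widetilde Q(p;v)=\min_j\sum_{\{i,k\}\in E}\frac{j_{ik}^2}{\sqrt{p_ip_k}}
=\max_{\phi\in\R^N}\Big\{2v\cdot\phi-\sum_{\{i,k\}\in E}\sqrt{p_ip_k}\,(\phi_i-\phi_k)^2\Big\}.
\end{equation}
The minimum is over flows $j_{ik}=-j_{ki}$ on $E$ with $v_i+\sum_kj_{ik}=0$. The two expressions agree by Lagrange duality.

\begin{Thm}\label{thm:nd}
Let $\varphi$ be a Gumbel tail. Put $r=d/2\sigma$ and $a=\varphi(r)\int_0^r1/\varphi$. Then, locally uniformly in $p\in\Delta$,
\[
\lim_{\sigma\to0}\frac{Q_\sigma(p;v)}{K(\sigma)}=\widetilde Q(p;v),\qquad
K(\sigma)=\frac{\pi\sigma^2a}{2\varphi(r)\,(2\pi ra)^{(n-1)/2}} .
\]
\end{Thm}

\begin{proof}
By \eqref{eq:mono} it suffices to fix $p$. Put $z_k=\mu_k/\sigma$, $r_k=|x-z_k|$, $\varphi_k=\varphi(r_k)$ and $w=\sum p_k\varphi_k$. Then $\sigma^{-2}Q_\sigma$ is given by \eqref{eq:Q} with $\varphi_k$ in place of $\rho_k$. Let $\hat K=K/\sigma^2$ and $\ell=\sqrt{ra}$, and let $B_i$ be the ball of radius $r/2$ about $z_i$. By Lemma \ref{lem:gumbel}, $a$ and $\ell$ are $o(r)$. We fix $A>0$. Constants may depend on $A$ but not on $r$.

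For a pair $i,k$ we use orthonormal coordinates $(\zeta,y)\in\R\times\R^{n-1}$ centered at the midpoint of $z_i$ and $z_k$. The first basis vector $e_1$ points towards $z_k$. If $\{i,k\}\in E$ and $(\zeta,y)=(as,\ell y')$ with $(s,y')$ bounded, then
\[
r_i=r+a\big(s+\tfrac12|y'|^2+o(1)\big),\qquad r_k=r+a\big(-s+\tfrac12|y'|^2+o(1)\big).
\]
By the parallelogram law, every other center is at distance at least $\sqrt3\,r$ from the midpoint. Lemma \ref{lem:gumbel} therefore gives, uniformly for bounded $(s,y')$,
\begin{equation}\label{eq:saddle}
w=(1+o(1))\,\varphi(r)\,e^{-|y'|^2/2}\,(p_ie^{-s}+p_ke^s).
\end{equation}
We note that $\int_\R(p_ie^{-s}+p_ke^s)^{-1}ds=\pi/(2\sqrt{p_ip_k})$.

\emph{Upper bound.} Let $Z_A=\int_{|y'|\le A}e^{-|y'|^2/2}dy'$. Let $\chi$ equal $1$ on $[-\frac23,\frac23]$, vanish outside $[-\frac34,\frac34]$, and be linear in between. For an edge $\{i,k\}$ define
\[
J^0_{ik}=\chi(\zeta/r)\,Z_A^{-1}\ell^{1-n}e^{-|y'|^2/2}\,\mathbf 1_{|y'|\le A}\;e_1 .
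\]
On its support, $\min(r_i,r_k)\le r-a(|s|-2A^2)$. By Lemma \ref{lem:gumbel}, $w\ge C^{-1}(1+|s|)^2\varphi(r)$ there. Dominated convergence and \eqref{eq:saddle} give
\begin{equation}\label{eq:tube}
\frac1{\hat K}\int\frac{|J^0_{ik}|^2}w\longrightarrow\frac{(2\pi)^{(n-1)/2}}{Z_A\sqrt{p_ip_k}} .
\end{equation}
For large $r$ we have $\nabla\cdot J^0_{ik}=\nu_i-\nu_k$. Here $\nu_i$ and $\nu_k$ are probability densities supported in $B_i$ and $B_k$, and both are bounded by $C\ell^{1-n}/r$.

We now connect $\varphi_i$ to $\nu_i$ at negligible cost. Let $b_i$ be the uniform density on $B_i$. The Neumann problem and the Poincar\'e inequality on $B_i$ provide a field $J^1$, vanishing outside $B_i$, with
\[
\nabla\cdot J^1=b_i-\nu_i,\qquad\int\frac{|J^1|^2}w\le\frac{Cr^2}{\varphi(r/2)}\int\nu_i^2\le\frac{Cr\ell^{1-n}}{\varphi(r/2)} .
\]
Let $J^2$ be the radial field about $z_i$ with divergence $\varphi_i-b_i$. In absolute value, its flux through the sphere of radius $s$ is at most $Cs^n$ for $s\le1$, at most $1$ for $1\le s\le r/2$, and at most $Cs^n\varphi(s)$ for $s\ge r/2$. Thus
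\[
\int\frac{|J^2|^2}w\le C+C\int_1^{r/2}\frac{s^{1-n}}{\varphi(s)}\,ds+C\int_{r/2}^\infty s^{n+1}\varphi(s)\,ds\le\frac{Cr^{2-n}}{\varphi(r/2)} .
\]
The last flux bound and the last inequality follow by summing over dyadic intervals, since $\varphi(2s)/\varphi(s)\to0$. Both energies are at most $C\hat K\,(r/a)\,\varphi(r)/\varphi(r/2)$. This is $o(\hat K)$ by Lemma \ref{lem:gumbel}(ii) with $M=2$.

Correcting $J^0_{ik}$ in this way at both ends gives a field $J_{ik}$ with divergence $\varphi_i-\varphi_k$. Distinct edges can meet only at an endpoint, because $d$ is the minimal distance. So the fields $J^0_{ik}$ have disjoint supports for large $r$. Take the optimal $j$ in \eqref{eq:graph}, orient each edge once, and use $J=\sum_Ej_{ik}J_{ik}$ in \eqref{eq:Q}. By \eqref{eq:tube}, letting $r\to\infty$ and then $A\to\infty$ gives $\limsup Q_\sigma/K\le\widetilde Q$.

\emph{Lower bound.} For $i\ne k$, let $\eta_{ik}$ be the distribution function of the probability density
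\[
\frac{\mathbf 1_{|s|\le A}}{Y_{ik}\,(p_ie^s+p_ke^{-s})},\qquad Y_{ik}=\int_{-A}^A\frac{ds}{p_ie^s+p_ke^{-s}} .
\]
Then $\eta_{ik}(s)+\eta_{ki}(-s)=1$. For $\phi\in\R^N$ set
\[
\Phi=\sum_i\phi_i\prod_{k\ne i}\eta_{ik}\Big(\frac{r_k-r_i}{2a}\Big).
\]
We have $|\Phi|\le C$ and $|\nabla\Phi|\le C/a$. For large $r$, $\Phi=\phi_i$ on $B_i$, so $\int\Phi\varphi_i\to\phi_i$. Outside the union of the sets
\[
S_{ik}=\{|r_i-r_k|\le2Aa,\ \ \bar r\le\min_lr_l+3Aa\},\qquad \bar r=\tfrac12(r_i+r_k),
\]
the gradient of $\Phi$ vanishes almost everywhere.

Let $D=|z_i-z_k|/2\ge r$. We have $\zeta=\bar r(r_i-r_k)/(2D)$ and $|y|^2\le\bar r^2-D^2$. Hence, for $b\ge0$,
\begin{equation}\label{eq:box}
S_{ik}\cap\{\bar r\le r+ba\}\subset\{|\zeta|\le A(1+b)a,\ |y|\le(1+b)\ell\}.
\end{equation}
This cylinder has volume at most $Ca\ell^{n-1}(1+b)^n$. On $S_{ik}$ we also have $w\le\varphi(\bar r-3Aa)$. Sum over the shells $ba<\bar r-r\le(b+1)a$, using Lemma \ref{lem:gumbel}(ii) with $M=n+2$. For every integer $B\ge6A$ we get
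\[
\hat K\int_{S_{ik}\cap\{\bar r>r+Ba\}}|\nabla\Phi|^2w\le C\sum_{b\ge B}(1+b)^{-2}\le C/B,
\]
with $C$ independent of $B$.

Since $\bar r\ge D$, the rest of $S_{ik}$ is empty for large $r$ unless $\{i,k\}\in E$. For an edge, consider the cylinder \eqref{eq:box} with $b=B$. For large $r$ we have on it
\[
\Phi=\phi_k+(\phi_i-\phi_k)\,\eta_{ik}\Big(\frac{r_k-r_i}{2a}\Big),\qquad\frac{r_k-r_i}{2a}=-s+o(1).
\]
Use $|\nabla(r_k-r_i)|\le2$ and \eqref{eq:saddle}, and then let $B\to\infty$. The result is
\[
\limsup_{r\to\infty}\hat K\int|\nabla\Phi|^2w\le\sum_{\{i,k\}\in E}\frac{\pi}{2Y_{ik}}(\phi_i-\phi_k)^2 .
\]
An admissible field $J$ of finite energy is integrable, so the constraint in \eqref{eq:Q} may be tested with $\Phi$. Expanding $\int|J-\hat Kw\nabla\Phi|^2/w\ge0$ gives
\[
\frac{Q_\sigma(p;v)}K\ge2\sum_iv_i\int\Phi\varphi_i-\hat K\int|\nabla\Phi|^2w .
\]
Let $r\to\infty$ and then $A\to\infty$, so that $\pi/(2Y_{ik})\to\sqrt{p_ip_k}$. Maximizing over $\phi$ proves $\liminf Q_\sigma/K\ge\widetilde Q$.
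\end{proof}

\section{Distances and gradient flows in the scaling geometries}\label{sec:flow}

In the setting of Theorem \ref{thm:main} or Theorem \ref{thm:nd}, write $q_\sigma=Q_\sigma/K(\sigma)$ and let $q_0$ be the limiting metric. Let $\mathsf d_\sigma$, $\sigma\ge0$, be the Riemannian distance of $q_\sigma$ on $\Delta$. The metrics may blow up at the boundary of $\Delta$, but the distances still converge uniformly.

\begin{Prop}
As $\sigma\to0$, we have $\sup_{\Delta\times\Delta}|\mathsf d_\sigma-\mathsf d_0|\to0$. Moreover, let $\mathcal E\in C^2(\Delta)$, and suppose that a $q_0$-gradient flow of $\mathcal E$ stays in $\Delta$ on $[0,T]$. Then the $q_\sigma$-gradient flows with the same initial point converge to it uniformly on $[0,T]$.
\end{Prop}

\begin{proof}
Let $\bar p$ be the uniform weight vector and put $P_\eps p=(1-\eps)p+\eps\bar p$. Property \eqref{eq:mono} passes to $q_0$, and it has two consequences for all small $\sigma\ge0$. First, $P_\eps$ does not increase the length of any curve, because $P_\eps p\ge(1-\eps)p$. Second, $q_\sigma(P_sp;\bar p-p)\le C/s$, because $P_sp\ge s\bar p$. Integrating gives $\mathsf d_\sigma(p,P_\eps p)\le C\sqrt\eps$.

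Let $\mathsf d_\sigma^\eps$ be the distance computed from curves in the compact convex set $P_\eps\overline\Delta\subset\Delta$. Then
\[
\mathsf d^\eps_\sigma(P_\eps p,P_\eps p')\le\mathsf d_\sigma(p,p')\le\mathsf d^\eps_\sigma(P_\eps p,P_\eps p')+2C\sqrt\eps .
\]
On that set, $q_\sigma$ converges uniformly to the positive definite metric $q_0$. So $\mathsf d^\eps_\sigma\to\mathsf d_0^\eps$ uniformly. Letting $\eps\to0$ proves the first claim.

The gradient vector fields are locally Lipschitz by \eqref{eq:mono}, and they converge locally uniformly. Gronwall's inequality gives the second claim.
\end{proof}

On the line, the limiting gradient flow is
\[
\dot p_i=\frac{\partial_{p_{i+1}}\mathcal E-\partial_{p_i}\mathcal E}{G^{\alpha,\beta}_{ii}(p)}-\frac{\partial_{p_i}\mathcal E-\partial_{p_{i-1}}\mathcal E}{G^{\alpha,\beta}_{i-1,i-1}(p)},
\]
where the undefined terms for $i=1$ and $i=N$ are omitted. In the setting of Theorem \ref{thm:nd}, the entropy $\sum p_i\log p_i$ has the flow
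\[
\dot p_i=\sum_{k:\{i,k\}\in E}\sqrt{p_ip_k}\,\log\frac{p_k}{p_i}.
\]
On a square grid this is the two-dimensional scheme stated formally in \cite{LZ}. It arises from every radial kernel with a Gumbel tail.

\section{Examples}\label{sec:ex}

\begin{Ex}[Kernels with the Li--Zhao limit]
Let $f=e^{-V}$ be even, with $V'>0$ for large $x$ and $(1/V')'\to0$. Then $\int_x^\infty f\sim f/V'$ and $V(x+s/V'(x))-V(x)\to s$, so the tail is Gumbel. By Corollary \ref{cor} and Lemma \ref{lem:gumbel}(i), \eqref{eq:LZ} holds with
\[
K(\sigma)=\frac{\pi\sigma^2}2\,\frac{e^{V(d/2\sigma)}}{V'(d/2\sigma)} .
\]
This recovers the Gaussian factor and the Laplace factor $\pi\sigma^2e^{d/2\sigma}$ of \cite{LZ}. It also covers logistic kernels, $f\propto e^{-|x|^b}$ for every $b>0$, and lognormal tails.
\end{Ex}

\begin{Ex}[Student kernels]
The Student density with $\nu$ degrees of freedom has type $(\nu+1,1/2)$. Its limiting metric is bounded on $\Delta$, and the cost of crossing a gap depends on all $N$ weights. In particular, no finite number of moments guarantees \eqref{eq:LZ}.
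\end{Ex}

\begin{Ex}[A nearly Gaussian kernel with no limit]
Let $f\propto\exp(-x^2/2-\eps\sin(x^2))$ with $0<\eps<1/2$. This density is analytic, even and unimodal, and its ratio to the standard Gaussian lies in $[e^{-2\eps},e^{2\eps}]$. It is not regularly varying.

Put $\Psi(z)=z/2+\eps\sin z$ and $x_j=\sqrt{2\pi j}$. If the tail were Gumbel, Lemma \ref{lem:gumbel}(i) would give numbers $a_j$ with $\Psi(2x_ja_js+a_j^2s^2)\to s$ for all $s$. The bijection $\Psi^{-1}$ would then be a polynomial of degree at most two, and hence affine. This is false, so there is no scaling limit.
\end{Ex}

\begin{Ex}[A log-concave kernel with no limit]
Let $f=e^{-V}$ be even, where $V$ has slope $2^j$ on $[j,j+1]$ for each integer $j\ge0$. For $j\ge1$ and all $a>0$ we have $V(j+a)-V(j)\ge2(V(j)-V(j-a))$. The two increments cannot both tend to $1$, so the tail is not Gumbel. It is not regularly varying either, and there is no scaling limit.
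\end{Ex}

\section{Discussion}\label{sec:disc}

For positive continuous kernels with monotone tails, Theorem \ref{thm:main} settles the universality question of \cite{LZ}. The possible geometries are those in \eqref{eq:limits}, and the domain of attraction of each is an explicit condition on the tails.

In dimension $n\ge2$ we proved only that the Gumbel condition is sufficient, and only for radial kernels. A converse, and the limits for heavy-tailed or anisotropic kernels, remain to be found. Our converse on the line uses monotonicity in an essential way, so kernels whose tails are not eventually monotone would need a different argument.

\end{document}
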